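\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bal}{\operatorname{Bal}}

\title{Orthogonal polynomials for tame piecewise analytic weights\\ in time polylogarithmic in the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms based on modified moments need at least $n$ operations to reach the orthogonal polynomial of degree $n$. We remove this barrier for weights $e^{-V}$ on finitely many real intervals, bounded or not. We assume that $V$ can be evaluated, that it is analytic with at most power growth in a lens around each interval, and that the weight satisfies simple one-sided conditions at the endpoints and at infinity. This admits algebraic, logarithmic, jump and essential singularities, gaps in the support, and varying exponential weights. For every such weight, the $n$th recurrence coefficients, a normalized value of the $n$th polynomial, any one node and weight of the $n$-point Gauss rule, and any one normalized connection coefficient to a second such family can be computed to accuracy $\epsilon$ in a number of bit operations polynomial in $\log n$ and $\log(1/\epsilon)$. The algorithm is deterministic and assumes nothing about the equilibrium measure or the condition number of the Gram matrix. It combines a polynomial iteration bound for iterated balayage with a Riemann--Hilbert solver that uses no parametrices. The result is a complexity theorem: the exponent is large, and we report no implementation.
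\end{abstract}

\section{Introduction}

Let $w$ be a nonnegative weight on the real line with finite moments, and let $\|f\|^2=\int|f|^2w\dd x$. Collect its orthonormal polynomials in the row vector $\mathbf Q(x)=(q_0(x)\ \ q_1(x)\ \ \cdots)$, and let $\mathbf P(x)$ be the corresponding vector for a second weight. Computing with these families comes down to two matrices:
\[
x\mathbf Q(x)=\mathbf Q(x)X_Q,\qquad \mathbf P(x)=\mathbf Q(x)R.
\]
The tridiagonal matrix $X_Q$ holds the recurrence coefficients, and the upper-triangular matrix $R$ holds the connection coefficients. Indices start at $0$. We write $R_n$ for the leading section of $R$ of order $n+1$, and we set:
\[
\mathbf Q_n(z)=(q_0(z)\ \ \cdots\ \ q_n(z)),\qquad K_n(z)=\|\mathbf Q_n(z)\|_2^2=\sum_{k=0}^n|q_k(z)|^2 .
\]

The classical methods \cite{Gautschi,GH} find $n$ columns of $X_Q$ in $\mathcal O(n^2)$ operations. Building on \cite{GOS}, Gumerov, Rigg and Slevinsky \cite{GRS} obtain $R_n$ as the Cholesky factor of a Gram matrix. Their cost is $\mathcal O(n^2)$ in general, $\mathcal O(bn)$ for bandwidth $b$, and quasi-linear for Chebyshev--Gram matrices of low hierarchical rank. They ask whether the precomputation can be made cheaper. They also report that a Laguerre weight with one jump requires about $3n$ bits of working precision.

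The weights in their examples all have short descriptions. We show that for such weights one can go directly to degree $n$, with no precomputation of length $n$.

\begin{definition}\label{def:tame}
Let $L\ge2$ be an integer. Let $\Omega$ be a nonempty union of at most $L$ disjoint open intervals, each of length at least $2^{-L}$, with all finite endpoints in $[-2^L,2^L]$. The intervals may share endpoints. Put $r(x)=\min\{\dist(x,\partial\Omega),1+|x|\}$. A weight $w=e^{-V}\chi_\Omega$ is \emph{tame of size $L$} if:
\begin{enumerate}
\item for each $x\in\Omega$, the real function $V$ extends holomorphically to $|z-x|<r(x)/L$, and there $|V(z)|\le(2+|x|+1/r(x))^L$;
\item if $c$ is a finite endpoint of one of the intervals, and $x,y$ lie in that interval with $|x-c|\le|y-c|<2^{-L}$, then:
\[
|x-c|^{1-1/L}w(x)\le2^L|y-c|^{1-1/L}w(y);
\]
\item if $x,y\in\Omega$ have the same sign and $|x|\ge|y|>2^L$, then $V(x)-V(y)\ge|x|^{1/L}-|y|^{1/L}-L$.
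\end{enumerate}
The weight is given by $L$ and a routine that returns the endpoints, and $V(x)$ at dyadic points $x\in\Omega$, to any requested absolute accuracy.
\end{definition}

Table~\ref{tab:weights} gives examples, including those of \cite{GRS}. Scale parameters in these examples enter $L$ only through their logarithms, so they may vary like powers of $n$. Point masses and infinitely many break points are excluded.

\begin{table}[ht]
\centering
\caption{Some tame weights. Exponents are fixed and make $w$ integrable. Parameters that do not appear in the last column are also fixed.}\label{tab:weights}
\smallskip
\begin{tabular}{l|l|l}
$w(x)$ & Domain & Size $L$\\\hline
$\prod_i|x-t_i|^{\alpha_i}$,\quad $\log(\frac2{1-x})(1-x)^\alpha(1+x)^\beta$ & $(-1,1)$ & $\mathcal O(1)$\\
$x^\alpha e^{-x}$ times $\log(1+x)$ or a positive step function & $(0,\infty)$ & $\mathcal O(1)$\\
$\exp(-(1-x^2)^{-\alpha})$, $\alpha>0$ & $(-1,1)$ & $\mathcal O(1)$\\
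$\exp(-|x|^\alpha)$, $\alpha>0$ & $\bbR$ & $\mathcal O(1)$\\
$(1+t-x)^{-1/2}$,\quad $|x^2-t^2|^\alpha$,\quad $0<t\le\frac12$ & $(-1,1)$ & $\mathcal O(\log\frac1t)$\\
$e^{-NU(x)}$, $N\ge2$, $U$ a polynomial with $U(\pm\infty)=\infty$ & finitely many intervals & $\mathcal O(\log N)$\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $w$ be tame of size $L$, let $n\ge1$, and let $0<\epsilon<\frac12$. A deterministic algorithm computes any one of the following:
\begin{enumerate}
\item the three entries $(X_Q)_{k,n}$ with $|k-n|\le1$ to absolute error $\epsilon$, and the leading coefficient of $q_n$ to relative error $\epsilon$;
\item for a dyadic $x\in\bbR$, the number $K_n(x)$ to relative error $\epsilon$, and $q_n(x)$ to error $\epsilon K_n(x)^{1/2}$;
\item for $1\le j\le n$, the $j$th node of the $n$-point Gauss rule to absolute error $\epsilon$, and its quadrature weight to relative error $\epsilon$;
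\item for $0\le k\le n$, the entry $R_{k,n}$ to error $\epsilon\|R_n\|_2$, if the weight of $\mathbf P$ is also tame of size $L$.
\end{enumerate}
The number of bit operations, and the number and precision of the calls to the evaluation routines, are bounded by a universal polynomial in $L+\log n+\log(1/\epsilon)$ and, in part~2, the bit length of $x$.
\end{theorem}

Results are returned in floating-point form, since they can be exponentially large or small in $n$. Repeating the algorithm gives the first $n$ columns of $X_Q$, or the whole Gauss rule, in $n$ times this cost and with the same polylogarithmic working precision.

Costs that do not grow with $n$ are known for special classes of weights. For Jacobi weights they come from asymptotic expansions \cite{HT,Bogaert}. Beyond the classical weights they come from the Riemann--Hilbert problem of Fokas, Its and Kitaev \cite{FIK}, deformed by nonlinear steepest descent \cite{DZ,DKMVZ} and then solved numerically. Olver, Trogdon and Townsend \cite{OT,TO,TTO} developed this approach for weights $e^{-V}$ with polynomial $V$. Ballew and Trogdon \cite{BT} treat several intervals with endpoint exponents $\pm\frac12$. These are the closest predecessors of Theorem~\ref{thm:main}, and unlike our algorithm they are practical. Their contours and bases are fitted to known local behaviour of the weight and of its equilibrium measure. Such local analysis can be hard even for one weight: Conway and Deift \cite{CD} had to work around the lack of a local parametrix for a logarithmic singularity. To our knowledge, Theorem~\ref{thm:main} is the first polylogarithmic bound that is independent of the type of the singularities. In particular, it holds uniformly as singularities merge and as intervals of the equilibrium support appear, split or join.

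The proof uses the fact that a condition number $e^{\operatorname{polylog}n}$ costs only $\operatorname{polylog}n$ bits. The deformed Riemann--Hilbert problem therefore need not be close to a solvable model. A crude bound on its exact solution is enough, and positivity of $w$ supplies one. The idea of replacing a local parametrix by an a priori bound appears in Piorkowski's work \cite{Piorkowski} on asymptotics for weights on $[-1,1]$.

Section~\ref{sec:reduction} reduces the problem to rational $V$. Section~\ref{sec:balayage} computes an approximate equilibrium measure. Section~\ref{sec:RH} solves the Riemann--Hilbert problem, and Section~\ref{sec:output} extracts the quantities in the theorem.

\section{Reduction to a rational external field}\label{sec:reduction}

Each problem below has a size $s$. For a tame weight, $s=L+\log n$. We write $A\lesssim B$ if $A\le e^{\pi(s)}B$ for a universal polynomial $\pi$, and we call $A$ \emph{moderate} if $|A|\lesssim1$. These polynomials can be read off from the proofs, so the algorithm may use them. A quantity is \emph{computable} if it can be found to absolute error $2^{-p}$ in time polynomial in $s+p$ and in the bit length of its arguments. The constants hidden in $\lesssim$ never depend on the accuracy requested in the problem at hand.

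We use three standard facts.
\begin{itemize}
\item If a function is computable on a segment $I$, and is holomorphic and moderate within distance $|I|/4$ of $I$, then Chebyshev interpolation approximates it to error $2^{-p}$ in polynomial time \cite[Theorem~8.2]{Trefethen}. Combined with geometric subdivision towards singular points, this computes the integrals of rational functions times square roots and logarithms that occur below.
\item The zeros of a monic polynomial are computable, with multiplicity, if its degree is polynomially bounded and its coefficients are moderate and computable \cite{Pan}. No separation of the zeros is needed.
\item Rational linear systems can be solved exactly in polynomial time.
\end{itemize}

\begin{definition}
A \emph{model} is a weight $e^{-V}\chi_\Sigma$ of the following kind. The set $\Sigma$ is a finite union of nondegenerate compact intervals with dyadic endpoints. The function $V$ is a quotient of integer polynomials whose denominator has no real zeros, and $V(\infty)=0$. The size $s$ is $\log n$ plus the bit length of the lists of endpoints and coefficients.
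\end{definition}

The root separation bound for integer polynomials, applied to conjugate pairs, keeps the poles of a model at distance $\gtrsim1$ from $\bbR$. Hence $V$ and $V'$ are moderate in a horizontal strip of width $\gtrsim1$.

\begin{lemma}\label{lem:model}
Let $w$ be tame and $0<\eta\le\frac12$. In time polynomial in $s+\log(1/\eta)$ one can find a model $\tilde w$ such that:
\[
\left|\int|f|^2\tilde w\dd x-\|f\|^2\right|\le\eta\|f\|^2\qquad\text{whenever }\deg f\le N:=n+2.
\]
\end{lemma}
\begin{proof}
Expansion in Legendre polynomials gives $\sup_I|f|^2\le(N+1)^2|I|^{-1}\int_I|f|^2$ on any bounded interval $I$.

Consider a finite endpoint, say $0$ with its interval on the right. Let $t=2^{-L-1}$ and $\tau\le t/(2(N+1)^2)$. The preceding inequality gives $\sup_{[0,t]}|f|^2\le2(N+1)^2t^{-1}\int_\tau^t|f|^2$. Condition~2 of Definition~\ref{def:tame} gives $\int_0^\tau w\le2^LLt(\tau/t)^{1/L}\inf_{[\tau,t]}w$. Therefore:
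\[
\int_0^\tau|f|^2w\dd x\le2^{L+1}L(N+1)^2(\tau/t)^{1/L}\|f\|^2 .
\]
For a tail at $+\infty$, let $t=2^{L+1}$. For $x\ge2t$, Chebyshev's growth bound gives $|f(x)|\le x^N\sup_{[t,2t]}|f|$. By condition~3:
\[
|f(x)|^2w(x)\le(N+1)^2x^{2N}e^{L+4-x^{1/L}}\|f\|^2 .
\]
A tail at $-\infty$ is the same. We may thus cut $\Omega$ at distance about $\tau$ from its endpoints and at $|x|=X$, with $\log(1/\tau)$ and $\log X$ polynomially bounded, and lose at most $\frac\eta4\|f\|^2$. Let $\Sigma$ be the remaining set.

Cover $\Sigma$ by polynomially many intervals $[c_j-r_j,c_j+r_j]$ with dyadic $c_j\in\Sigma$ and dyadic $r_j$ between $r(c_j)/(16L)$ and $r(c_j)/(8L)$. Condition~1 gives $|V|\le A$ on the discs $|z-c_j|<8r_j$, where $A$ is an integer of polynomial length. Choose a power of two $\eta'\in[\eta/64,\eta/32]$. Interpolation yields polynomials $v_j$ with rational coefficients and $|v_j-V|\le\eta'$ on $|x-c_j|\le2r_j$. Their degrees are at most some polynomially bounded $D$. We join them with weights of Shepard type \cite{Shepard}:
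\[
\tilde V=\frac{\sum_j\beta_jv_j}{\eta'/A+\sum_j\beta_j},\qquad \beta_j(x)=\frac1{1+((x-c_j)/r_j)^{2M}},\qquad 2M>D.
\]
This function has no real poles and vanishes at infinity. On $\Sigma$ we have $\sum_j\beta_j\ge\frac12$. If $x\in\Sigma$ and $t=|x-c_j|/r_j\ge2$, then $|v_j(x)|\le(A+1)t^D$, so $\beta_j|v_j-V|\le(2A+1)2^{D-2M}$. A polynomially bounded $M$ therefore gives $|\tilde V-V|\le4\eta'$ on $\Sigma$. Take $\tilde w=e^{-\tilde V}\chi_\Sigma$.
\end{proof}

\begin{lemma}\label{lem:markov}
For a tame weight or a model, $\|xf\|+\|f'\|\lesssim\|f\|$ whenever $\deg f\le n+1$. Consequently there is a moderate $\lambda\ge1$ such that:
\begin{equation}\label{eq:lipschitz}
\|\mathbf Q_n(z+t)-\mathbf Q_n(z)\|_2\le(e^{\lambda|t|}-1)\|\mathbf Q_n(z)\|_2,\qquad z,t\in\bbC .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:model} with $\eta=\frac12$, it is enough to prove the first claim for a model. Then $|x|$ is moderate on $\Sigma$. Split $\Sigma$ into intervals of length $\gtrsim1$ on which $V$ varies by at most $1$, and apply the unweighted $L^2$ Markov inequality on each. For the second claim, $\mathbf Q_n'=\mathbf Q_n\mathcal D$ with $\|\mathcal D\|_2\lesssim1$, and $\mathbf Q_n(z+t)=\mathbf Q_n(z)e^{t\mathcal D}$.
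\end{proof}

\begin{proposition}\label{prop:reduction}
It suffices to prove Theorem~\ref{thm:main} for models with $\Sigma\subset\bbI:=[-\frac12,\frac12]$, with the size of the model in place of $L$.
\end{proposition}
\begin{proof}
The Gram matrix of $\tilde w$ in the basis $\mathbf Q_N$ is $I+E$ with $\|E\|_2\le\eta$. Write it as $C^\top C$ with $C$ upper triangular and of positive diagonal, so that $\mathbf Q_N=\tilde{\mathbf Q}_NC$. The matrix $C-C^{-\top}=C^{-\top}E$ has norm at most $2\eta$, and $C^{-\top}$ is lower triangular. Hence every entry of $C-I$ is at most $2\eta$ in modulus.

The sections of $X_{\tilde Q}$ and $\tilde R$ are obtained from those of $X_Q$ and $R$ by multiplying on both sides by such factors or their inverses. The sections of $X_Q$ are moderate by Lemma~\ref{lem:markov}. Thus the quantities in parts 1, 2 and 4 change by $\lesssim\eta$ in the stated senses. So do the Gauss nodes $x_j$, which are the eigenvalues of a symmetric section of $X_Q$. The quadrature weights are $1/K_n(x_j)$, so by \eqref{eq:lipschitz} they have relative change $\lesssim\eta$ once $\eta$ is small.

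The constants here depend on $L$ and $n$ but not on $\eta$. We can therefore take $\log(1/\eta)$ polynomial in $L+\log(n/\epsilon)$. Finally, one dilation by a power of two moves the models into $\bbI$ and changes the outputs by explicit factors.
\end{proof}

From now on $w=e^{-V}\chi_\Sigma$ is a model of size $s$ with $\Sigma\subset\bbI$. Let $b$ be the square of the monic denominator of $V$, and let $d=\deg b$. Then $b>0$ on $\bbR$ and $bV'$ is a polynomial. We may assume $d\ge2$.

\section{Iterated balayage in polynomial time}\label{sec:balayage}

Let $h\le\frac14$ be a power of two. A \emph{cell} is an interval $[jh,(j+1)h]\subset\bbI$ with $j\in\mathbb Z$. Let $S$ be a nonempty union of cells. Its components are its \emph{bands}, and the open intervals between them are its \emph{gaps}. We store $S$ by the endpoints of its bands.

\begin{definition}
The \emph{signed equilibrium measure} $\sigma_S$ is the real measure on $S$, of finite energy and total mass $n$, such that for some constant $\ell_S$:
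\[
v_S:=V+\ell_S-2u_S=0\quad\text{on }S,\qquad\text{where}\quad u_S(z)=\int\log|z-x|\dd\sigma_S(x).
\]
\end{definition}

It is unique. Indeed, a real measure $\nu$ of mass zero and finite energy satisfies \cite[Chapter~6]{Deift}:
\begin{equation}\label{eq:energy}
\mathcal E(\nu):=\iint\log\frac1{|x-y|}\dd\nu(x)\dd\nu(y)=\int_0^\infty|\hat\nu(\xi)|^2\frac{\mathrm d\xi}\xi ,
\end{equation}
and the difference of two candidates has $\mathcal E=0$.

\begin{lemma}\label{lem:signed}
Let $S$ have $m$ bands, and let $H$ be the monic polynomial whose zeros are their $2m$ endpoints. Take $\sqrt H\sim z^m$, cut along $S$. Then $\sigma_S$ exists, and there is a real polynomial $a$ of degree $d+m-1$ with leading coefficient $2n$ such that:
\begin{equation}\label{eq:phi}
2\int\frac{\mathrm d\sigma_S(x)}{z-x}-V'(z)=\frac{a(z)}{b(z)\sqrt{H(z)}} .
\end{equation}
The polynomial $a$ has a zero $y_i$ in the $i$th gap. The density of $\sigma_S$ has the sign of $a^\flat=a/\prod_i(x-y_i)$, which has degree $d$. The coefficients of $a$ and the constant $\ell_S$ are moderate and computable with respect to the size $s+m+\log(1/h)$.
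\end{lemma}
\begin{proof}
Let $a_0$ be a real polynomial of degree $m-1$ with leading coefficient $2n$. Denoting boundary values from above and below by $\pm$, put:
\[
F(z)=\frac1{\pi i}\int_S\frac{V'(x)\sqrt{H}_+(x)}{x-z}\dd x,\qquad \Phi=\frac{a_0+F}{2\sqrt H}.
\]
The function $\Phi$ is holomorphic off $S$, is real on $\bbR\setminus S$, behaves like $n/z$ at infinity, and has at worst inverse square root singularities. Hence $\Phi(z)=\int(z-x)^{-1}\dd\sigma(x)$ for a real measure $\sigma$ of mass $n$ on $S$. Plemelj's formula gives $\Phi_++\Phi_-=V'$, so $V-2\int\log|\cdot-x|\dd\sigma(x)$ is constant on each band.

The function $a_1=bF-bV'\sqrt H$ has no jump and is bounded near the endpoints. It is therefore a polynomial, of degree at most $d+m-2$, and we compute it by interpolation on $|z|=2$. Now \eqref{eq:phi} holds with $a=ba_0+a_1$. The constants on the bands agree exactly when:
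\begin{equation}\label{eq:gaps}
\int_{\text{gap }i}\Big(a_0+\frac{a_1}b\Big)|H|^{-1/2}\dd x=0,\qquad 1\le i<m .
\end{equation}
This is a linear system for the lower coefficients of $a_0$, with moderate entries. Its determinant is the integral of $\prod_{i<j}(x_j-x_i)\prod_i|H(x_i)|^{-1/2}$ over the product of the gaps. Since $|H|\le1$ on $\bbI$, the determinant is at least $h^{m^2}$. The solution is thus moderate and computable, and so is $\ell_S$.

By \eqref{eq:gaps}, $a$ vanishes somewhere in each gap. On the $j$th band the density is $(-1)^{m-j}a/(2\pi b|H|^{1/2})$, and $(-1)^{m-j}$ is the sign of $\prod_i(x-y_i)$ there.
\end{proof}

The true equilibrium measure is characterized by $\sigma_S\ge0$ and $v_S\ge0$ on $\Sigma$. We shall need these inequalities only up to an error of $1$. Kuijlaars and Dragnev \cite{KD} introduced the iteration that repeatedly deletes from $S$ the set where $\sigma_S$ is negative. For polynomial fields, the form of its iterates is also discussed in \cite{Giang}. We use a rounded version of this iteration and prove a rate of convergence.

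\begin{algorithm}[Rounded iterated balayage]\label{alg:balayage}
Let $\Sigma$ be a union of cells and set $S_0=\Sigma$. For $k=0,\dots,k_*-1$:
\begin{enumerate}
\item Form the polynomial $a$ for $S_k$, and approximate its zeros to within $h/4$.
\item For each gap that has exactly one approximate zero within distance $h/4$, discard that approximation. Call a cell \emph{doubtful} if it is within distance $h/2$ of a remaining approximation.
\item Group the other cells of $\bbI$ into maximal runs of consecutive cells. For each run that contains a cell of $S_k$, find the sign of the density of $\sigma_{S_k}$ at the midpoint of one such cell.
\item Let $N_k$ be the union of the doubtful cells and the runs of negative sign. Let $S_{k+1}$ be the union of the cells of $S_k$ that are disjoint from $N_k$.
\end{enumerate}
Return $S=S_{k_*}$.
\end{algorithm}

\begin{theorem}\label{thm:balayage}
For suitable $k_*$ and $\log(1/h)$, both polynomial in $s$, Algorithm~\ref{alg:balayage} runs in polynomial time. Its output $S\subset\Sigma$ satisfies:
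\[
\sigma_S^-(\bbR)\le1,\qquad v_S\ge-1\ \text{ on }\Sigma,\qquad |\sigma_S|(I)\lesssim|I|^{1/2}\ \text{ for every interval }I.
\]
\end{theorem}
\begin{proof}
Write $\sigma_k$ and $v_k$ for the objects attached to $S_k$, and let $\mu_k=\sigma_k^-(\bbR)$. The letter $C$ denotes absolute constants.

\emph{Step 1: one pass.} The $h/4$-neighbourhoods of the gaps are disjoint, and the $i$th contains the approximation of $y_i$. At most $d$ of them contain a second approximation. So at most $2d$ approximations remain, and they include those of all zeros of $a^\flat$. There are therefore at most $6d$ doubtful cells, and $a^\flat$ has constant sign on each run. The midpoints used in item~3 are at distance at least $h/4$ from all zeros of $a$, so the signs are found in polynomial time.

It follows that $N_k$ has at most $6d$ components and carries $\sigma_k^-$. The number of bands grows by at most $6d$ per pass. Also, $\sigma_k^+$ is carried by $S_{k+1}\cup Z_k$, where $Z_k$ consists of the doubtful cells and their neighbours. The set $Z_k$ has at most $18d$ cells.

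\emph{Step 2: bounds independent of the number of bands.} Let $\mathcal G_S$ be the Green function of $\hat\bbC\setminus S$, extended by zero. Balayage onto $S$ is linear, preserves positivity and mass, and fixes measures on $S$. It changes $\int\log|z-x|\dd\nu(x)$ by $\int\mathcal G_S(z,x)\dd\nu(x)$ plus a constant \cite[\S\S II.4--II.5]{ST}. By uniqueness, for $S'\subset S$:
\begin{equation}\label{eq:sweep}
\sigma_{S'}=\Bal_{S'}\sigma_S,\qquad v_{S'}(z)=v_S(z)-2\int\mathcal G_{S'}(z,x)\dd\sigma_S(x).
\end{equation}
In particular, $\mu_k$ is nonincreasing.

Let $\omega_J$ be the arcsine probability measure of an interval $J$. Lemma~\ref{lem:signed} for $S=\bbI$ gives $|\sigma_\bbI|\le A\omega_\bbI$ with a moderate $A\ge1$ that does not depend on $h$. Thus $|\sigma_S|\le A\Bal_S\omega_\bbI$. On a band $J$ of $S$, this is at most $A\Bal_J\Bal_S\omega_\bbI=A\omega_J$. Bands and gaps have length at least $h$, so:
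\begin{equation}\label{eq:holder}
|\sigma_S|(I)\le A\min\{1,(|I|/h)^{1/2}\}.
\end{equation}

Comparison with the Green function of a single cell gives $\mathcal G_S(z,x)\le\log\frac{16}{h|z-x|}$ for $z,x\in\bbI$. If $0\le\nu\le|\sigma_k|$, then \eqref{eq:holder} gives $\int\log^+\frac t{|z-x|}\dd\nu(x)\le3A(t/h)^{1/2}$. Take $t=h^3/(9A^2)$. For all $j$ and all $z\in\bbI$ we obtain:
\begin{equation}\label{eq:green}
\int\mathcal G_{S_j}(z,x)\dd\nu(x)\le\Lambda\,\nu(\bbR)+h,\qquad \Lambda:=\log(144A^2/h^4).
\end{equation}

\emph{Step 3: the effect of rounding.} Let $h_0\gtrsim1$ be a grid size for which $\Sigma$ is already a union of cells. By \eqref{eq:holder} for that grid, $\sigma_0^+(Z_k)\le18dA(h/h_0)^{1/2}$.

We claim that $\sigma_k^+\le\sigma_0^++\tau_k$ for a positive measure $\tau_k$ of mass at most $18dkA(h/h_0)^{1/2}$. If this holds for $k$, then Step~1 gives:
\[
\sigma_k\le\sigma_0^+|_{S_{k+1}}+\sigma_0^+|_{Z_k}+\tau_k .
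\]
Balayage onto $S_{k+1}$ proves the claim for $k+1$. Hence, for $k<k_*$:
\[
\sigma_k^+(Z_k)\le\theta:=18dk_*A(h/h_0)^{1/2}.
\]
We shall arrange $\theta\le\frac12$. Since $\sigma_k^+$ has mass at least $n\ge1$, the same induction shows that every $S_{k+1}$ is nonempty.

We have $v_0=0$ on $\Sigma$, and $\mathcal G_{S_{k+1}}(z,\cdot)$ vanishes on $S_{k+1}$. So \eqref{eq:sweep} and \eqref{eq:green} give, for all $k\le k_*$:
\[
v_k\ge-\theta'\quad\text{on }\Sigma,\qquad \theta':=2k_*(\Lambda\theta+h).
\]
Let $k_*$ be an integer between $C_0d^3\Lambda^3$ and $2C_0d^3\Lambda^3$, where $C_0$ is a large absolute constant. Both $k_*$ and $\Lambda$ grow only like powers of $\log(1/h)$. We can therefore choose $h\le h_0$, with $\log(1/h)$ polynomial in $s$, such that $\theta\le\frac12$ and $A\theta'\le1$. It remains to prove $\mu_{k_*}\le1$.

\emph{Step 4: contraction of the energy.} Suppose that $\mu_{k_*}>1$, so that every $\mu_k>1$. Let $\Delta_k=\mathcal E(\sigma_{k_*}-\sigma_k)$. The potential of $\sigma_{k+1}-\sigma_k$ is constant on $S_{k+1}$, which carries the measure $\sigma_{k_*}-\sigma_{k+1}$ of mass zero. Therefore:
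\begin{equation}\label{eq:pyth}
\Delta_k=\Delta_{k+1}+\mathcal E(\sigma_{k+1}-\sigma_k).
\end{equation}
Since $v_k$ vanishes on $S_k$ and $v_{k_*}$ vanishes on $S_{k_*}\subset S_k$:
\[
\Delta_k=\tfrac12\int(v_{k_*}-v_k)\dd(\sigma_{k_*}-\sigma_k)=-\tfrac12\int v_{k_*}\dd\sigma_k .
\]
On $S_k$ we have $-\theta'\le v_{k_*}\le2(\Lambda\mu_k+h)$, where the upper bound comes from \eqref{eq:sweep} and \eqref{eq:green} with $\nu=\sigma_k^-$. Thus:
\begin{equation}\label{eq:upper}
\Delta_k\le\mu_k(\Lambda\mu_k+h)+\tfrac12A\theta'\le2\Lambda\mu_k^2 .
\end{equation}

For a lower bound on the progress, let $f(x)=\max\{0,1-\dist(x,N_k)/h\}$. This function vanishes on $S_{k+1}$, so:
\[
\int f\dd(\sigma_{k+1}-\sigma_k)\ge\mu_k-\theta\ge\tfrac12\mu_k .
\]
Because $N_k$ has at most $6d$ components, $|\hat f(\xi)|\le Cd\min\{1,|\xi|^{-1},h^{-1}\xi^{-2}\}$. Hence $\int|\xi||\hat f|^2\dd\xi\le Cd^2\Lambda$. The Cauchy--Schwarz inequality and \eqref{eq:energy} now give:
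\begin{equation}\label{eq:lower}
\mathcal E(\sigma_{k+1}-\sigma_k)\ge\frac{\mu_k^2}{Cd^2\Lambda}.
\end{equation}
By \eqref{eq:pyth}--\eqref{eq:lower}, each pass multiplies $\Delta_k$ by at most $1-1/(2Cd^2\Lambda^2)$. Consequently:
\[
\frac1{Cd^2\Lambda}\le\Delta_{k_*-1}\le2\Lambda A^2\exp\Big(-\frac{k_*-1}{2Cd^2\Lambda^2}\Big).
\]
Since $A^2\le e^\Lambda$, this is false when $C_0$ is large.
\end{proof}

\begin{remark}
Both $\sigma_S$ and $v_S$ are linear in the pair $(V,n)$. Applying the theorem to $(2^pV,2^pn)$ reduces the two tolerances from $1$ to $2^{-p}$ in time polynomial in $s+p$.
\end{remark}

\section{A Riemann--Hilbert solver without parametrices}\label{sec:RH}

Fix the output $S$ of Theorem~\ref{thm:balayage}, and write $\sigma=\sigma_S$ and $u=u_S$. Replace $V$ by $V+\ell_S$, which multiplies $w$ by a known constant. With the principal logarithm, define for nonreal $z$:
\[
g(z)=\int\log(z-x)\dd\sigma(x),\qquad\varphi=2g-V .
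\]
Then $\re g=u$, the derivative $\varphi'$ is given by \eqref{eq:phi}, and:
\begin{equation}\label{eq:EL}
\re\varphi_\pm=0\ \text{ on }S,\qquad\re\varphi_\pm\le1\ \text{ on }\Sigma,\qquad i\varphi_+'=2\pi\frac{\mathrm d\sigma}{\mathrm dx}\ \text{ inside }S .
\end{equation}

The last bound in Theorem~\ref{thm:balayage} implies $|g'(z)|\lesssim|\im z|^{-1/2}$. So $g$ is H\"older continuous of order $\frac12$, with a moderate constant, in each closed half-plane. Choose a power of two $\delta\le\min\{h,1/\lambda\}$, with $\delta\gtrsim1$, such that $u$ varies by at most $1$ on every disc of radius $\delta$. We also require that $V$ be holomorphic and vary by at most $1$ on every such disc centred on $\bbR$.

Let $\pi_k$ be the monic orthogonal polynomials and $\gamma_k=\|\pi_k\|^2$. Write $\mathcal C[f](z)=\frac1{2\pi i}\int_\Sigma\frac{f(x)}{x-z}\dd x$, and set:
\[
D(t)=\begin{pmatrix}e^{-t}&0\\0&e^t\end{pmatrix},\qquad U(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix}.
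\]

\begin{definition}
The Fokas--Its--Kitaev matrix and its normalization are:
\[
Y=\begin{pmatrix}\pi_n&\mathcal C[\pi_nw]\\-2\pi i\gamma_{n-1}^{-1}\pi_{n-1}&-2\pi i\gamma_{n-1}^{-1}\mathcal C[\pi_{n-1}w]\end{pmatrix},\qquad T=YD(g).
\]
\end{definition}

It is standard \cite{FIK,Deift} that $\det Y=1$ and that $Y_+=Y_-U(w)$ inside $\Sigma$. Since $\sigma$ has integer mass $n$, the matrix $T$ is holomorphic for $|z|>\frac12$, and $T(\infty)=I$.

\subsection{An a priori bound}

The next lemma makes two standard devices of weighted approximation \cite{Totik,ST} quantitative for the signed measure $\sigma$.

\begin{lemma}\label{lem:twosided}
Every polynomial $f$ of degree at most $n$ satisfies $|f(z)|\lesssim e^{u(z)}\|f\|$ on $\bbC$. Moreover, there is a monic polynomial $f_n$ of degree $n$, with all zeros in $\bbI$, such that:
\begin{equation}\label{eq:discrete}
\big|\log|f_n(z)|-u(z)\big|\le2\log(1+|\im z|^{-1}).
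\end{equation}
\end{lemma}
\begin{proof}
The function $\log|f|-u$ is subharmonic off $S$ and bounded above at infinity. Hence $|f|e^{-u}$ attains its maximum at some $x_0\in S$. Then $|f|\le e|f(x_0)|$ within distance $\delta$ of $x_0$. By Cauchy's estimate, $|f|\ge\frac12|f(x_0)|$ within distance $\delta/12$. Since $w=e^{-2u}$ on $S$, we obtain $\|f\|^2\gtrsim|f(x_0)|^2e^{-2u(x_0)}$.

Place the zeros of $f_n$ at the first points where $t\mapsto\sigma^+((-\infty,t])$ reaches $1,2,\dots,n$. As $\sigma^-$ has mass at most $1$, their counting function differs from $\sigma((-\infty,t])$ by at most $1$. After integration by parts, the left side of \eqref{eq:discrete} is at most the total variation of $t\mapsto\log|z-t|$ on $\bbI$. This is at most the right side.
\end{proof}

\begin{proposition}\label{prop:apriori}
The numbers $\gamma_n^{\pm1}$ and $\gamma_{n-1}^{\pm1}$ are moderate, and $e^{2u}\lesssim K_n\lesssim e^{2u}$ on $\bbC$. The first column of $T$ is moderate, and:
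\[
\|T(z)\|\lesssim|\im z|^{-3}\qquad\text{for }|z|\le20 .
\]
\end{proposition}
\begin{proof}
Let $f_{n-1}$ be $f_n$ with one linear factor removed, and let $k\in\{n-1,n\}$. For real $x$, \eqref{eq:discrete} gives $|f_k(x)|\le|f_k(x+i\delta)|\lesssim e^{u(x)}$. By \eqref{eq:EL}, $we^{2u}\le e$, and so $\gamma_k\le\|f_k\|^2\lesssim1$. Letting $z\to\infty$ in the first claim of Lemma~\ref{lem:twosided}, with $f=\pi_n$, gives $\gamma_n\gtrsim1$. Also $\gamma_{n-1}\ge\|x\pi_{n-1}\|^2\ge\gamma_n$. The same claim now bounds the first column of $T$.

Recall that $K_n(z)$ is the maximum of $|f(z)|^2/\|f\|^2$ over $\deg f\le n$. This gives the upper bound on $K_n$. Taking $f=f_n$ gives the lower bound for $|\im z|\ge\delta$, and \eqref{eq:lipschitz} extends it to the remaining strip.

Finally, $\pi_k$ is orthogonal to $x\mapsto(f_k(x)-f_k(z))/(x-z)$. Therefore:
\[
|f_k(z)\,\mathcal C[\pi_kw](z)|=|\mathcal C[f_k\pi_kw](z)|\le\frac{\|f_k\|\|\pi_k\|}{2\pi|\im z|}.
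\]
For $|z|\le20$ we have $|f_k(z)|\gtrsim e^{u(z)}|\im z|^2$. This bounds the second column.
\end{proof}

\subsection{Removing the oscillations box by box}

Let $Z$ be the list of the zeros of $a$ and $b$, with multiplicity, together with the endpoints of $S$ and $\Sigma$. Its length $|Z|$ is polynomial in $s$.

Divide the square $[-4,4]^2\subset\bbC$ into its four quadrants. For a square with one side on $\bbR$, let $c$ be the midpoint of that side and let $\rho$ be twice its length. Quarter such a square whenever $2\rho>\delta$ and $\dist(c,Z)<100|Z|\rho$, and repeat. We apply this test with approximations to $Z$, allowing a square to be quartered also when the distance is below $101|Z|\rho$. Squares away from $\bbR$ are never divided. For these, let $c$ be the centre and $\rho$ the side length.

At most $\mathcal O(|Z|^2)$ squares are divided on each of $\mathcal O(\log(1/\delta))$ levels. The final closed squares, together with the closed exterior $B_\infty$ of $[-4,4]^2$, are the \emph{boxes}. There are polynomially many, and all sides are at least $\delta/8$. Give a square $B$ the coordinate $\zeta_B=(z-c)/\rho$, and give $B_\infty$ the coordinate $3/z$. In every case $|\zeta_B|\le\frac34$ on $B$.

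\begin{proposition}\label{prop:local}
For each box $B$ there is a computable matrix function $G_B$ of determinant one, defined for nonreal $z$ with $|\zeta_B|<1$, such that $M_B=TG_B$ extends to a holomorphic and moderate function on $|\zeta_B|<1$. Moreover, $\|G_B(z)\|\le C(1+|\im z|^{-1})$ for an absolute constant $C$.
\end{proposition}
\begin{proof}
For a square away from $\bbR$, the disc $|\zeta_B|<1$ stays at distance at least $\rho/2$ from $\bbR$. We take $G_B=I$ and use Proposition~\ref{prop:apriori}. For $B_\infty$ we also take $G_B=I$. The function $(1-4/z^2)^3T$ is moderate on $|z|=2$, and the maximum principle makes $T$ moderate on $|z|\ge3$.

Now let $B$ have a side on $\bbR$, and let $O$ be the disc $|z-c|<2\rho$, which lies in $|z|\le20$. If $O$ misses $S$, the function $\hat g=g\mp i\pi\sigma((c,\infty))$, for $\pm\im z>0$, is holomorphic in $O$. There are four cases.

\emph{Case 1: $O$ misses $\Sigma$.} Take $M_B=YD(\hat g)$. Then $G_B=D(\hat g-g)$ is unitary.

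\emph{Case 2: $O$ meets $\Sigma$ and $2\rho\le\delta$.} Take $M_B=YU(-e^{-V}\mathcal C[1])D(u(c))$. The entries of its second column are constant multiples of:
\[
\int_\Sigma\frac{\pi_k(x)e^{-V(x)}-\pi_k(z)e^{-V(z)}}{x-z}\dd x,
\]
so $M_B$ is holomorphic in $O$. Here $G_B=D(u(c)-g)\,U(-e^{2u(c)-V}\mathcal C[1])$. It obeys the stated bound by \eqref{eq:EL} and the choice of $\delta$.

In the remaining cases $\dist(c,Z)\ge100|Z|\rho$. Hence the interval $(c-4\rho,c+4\rho)$ lies either in $\Sigma\setminus S$ or in $S$. Continue $\varphi'$ from the upper half-plane to $|z-c|<4\rho$ by \eqref{eq:phi}. There $|\varphi''/\varphi'|\le1/(96\rho)$, and so:
\begin{equation}\label{eq:flat}
|\varphi'(z)/\varphi'(c)-1|\le\tfrac1{20}.
\end{equation}

\emph{Case 3: the interval lies in $\Sigma\setminus S$.} Take $M_B=YU(-e^{-V})D(\hat g)$ above the axis and $M_B=YD(\hat g)$ below it. The jump cancels. Above the axis, $G_B=D(\hat g-g)U(-e^{2\hat g-V})$, so it suffices to show that $\re\varphi\le1$ on $O$. Since $\varphi'(c)$ is real, \eqref{eq:flat} gives $\re\varphi(x+iy)\le\re\varphi(x)+\frac1{10}\rho|\varphi'(c)|$. Moving a distance $2\rho$ along the axis from $x$, in the right direction, increases $\re\varphi$ by at least $\rho|\varphi'(c)|$. The point reached lies in $\Sigma$, where $\re\varphi\le1$.

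\emph{Case 4: the interval lies in $S$.} We use the lens factorization of \cite{DKMVZ}:
\[
G_B=\begin{pmatrix}1&0\\-e^{-\varphi}&1\end{pmatrix}\ \text{ above the axis},\qquad
G_B=\begin{pmatrix}0&1\\-1&e^{-\varphi}\end{pmatrix}\ \text{ below it}.
\]
On $S$ we have $\varphi_-=-\varphi_+$ and $T_+=T_-\left(\begin{smallmatrix}e^{-\varphi_+}&1\\0&e^{\varphi_+}\end{smallmatrix}\right)$. Multiplying out shows that $M_B$ has no jump. By conjugate symmetry, it suffices to show that $\re\varphi\ge-2$ in the upper half of $O$. There $\re\varphi(x+iy)=\int_0^y\re(i\varphi'(x+it))\dd t$, and $i\varphi'(c)$ is real by \eqref{eq:EL}. If $i\varphi'(c)>0$, then \eqref{eq:flat} gives $\re\varphi\ge0$. Otherwise $\sigma$ is negative on the whole interval, so that $8\rho\cdot\frac{19}{20}|\varphi'(c)|\le2\pi\sigma^-(\bbR)\le2\pi$. Then $|\re\varphi|\le2\rho\cdot\frac{21}{20}|\varphi'(c)|<2$.

In all four cases $M_B$ is holomorphic in $O$, and $\|M_B\|\lesssim|\im z|^{-4}$ by Proposition~\ref{prop:apriori}. On the circle $|z-c|=\frac32\rho$ we have $|(z-c)^2-\frac94\rho^2|=3\rho|\im z|$. The maximum principle for $((z-c)^2-\frac94\rho^2)^4M_B$ shows that $M_B$ is moderate on $|z-c|<\rho$.
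\end{proof}

The only property of $Z$ used here is its length. Its points may cluster or coincide, which is why critical cases need no separate treatment.

\subsection{Matching the boxes by least squares}

\begin{theorem}\label{thm:solver}
Each $M_B$ is computable on $B$. Hence $T$ is computable at every nonreal point.
\end{theorem}
\begin{proof}
An \emph{edge} $e$ is a maximal segment shared by two boxes $B$ and $B'$. Define:
\[
J_e=G_B^{-1}G_{B'}=M_B^{-1}M_{B'} .
\]
Since $\det M_B=1$, the second expression shows that $J_e$ is holomorphic and moderate within distance $|e|/4$ of $e$. The first shows that it is computable; at a real point we evaluate it slightly off the axis. Given a small power of two $\eta$, compute polynomials $\tilde J_e$ with $\|\tilde J_e-J_e\|\le\eta$ on $e$.

For each box, let $\tilde M_B$ be an unknown matrix polynomial in $\zeta_B$ of degree $N=3\log_2(1/\eta)$, so that $(3/4)^N\le\eta$. Impose $\tilde M_{B_\infty}(\infty)=I$. Let $\mathbf c$ be the vector of all coefficients, and minimize:
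\begin{equation}\label{eq:LS}
\sum_e\int_e\|\tilde M_B\tilde J_e-\tilde M_{B'}\|_F^2\,|\mathrm dz|+\eta^2\|\mathbf c\|_2^2 .
\end{equation}
This is a strictly convex quadratic problem of polynomial size with rational data. We solve it exactly.

By Proposition~\ref{prop:local}, the Taylor polynomials of the $M_B$ give \eqref{eq:LS} a value $\lesssim\eta^2$. The minimizer therefore has $\|\mathbf c\|_2\lesssim1$. Since $|\zeta_B|\le\frac34$ on $B$, both $\tilde M_B$ and its derivative are moderate on $B$, uniformly in $N$. It also follows that $\|\tilde M_BJ_e-\tilde M_{B'}\|_{L^2(e)}\lesssim\eta$.

Set $E=\tilde M_BM_B^{-1}$ on each box. Then $E(\infty)=I$, and the jump of $E$ across $e$ is:
\[
\pm(\tilde M_BJ_e-\tilde M_{B'})M_{B'}^{-1}.
\]
This has $L^1(e)$ norm $\lesssim\eta$. Summing Cauchy's formula over the boxes expresses $E-I$ as the Cauchy integral of these jumps. Thus, for $z$ inside $B$:
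\[
\|\tilde M_B(z)-M_B(z)\|\lesssim\eta/\dist(z,\partial B).
\]
If $\sqrt\eta\le\delta/16$, every point of $B$ is within $2\sqrt\eta$ of a point of $B$ whose distance from $\partial B$ is at least $\sqrt\eta$. The derivative bounds then give $\|\tilde M_B-M_B\|\lesssim\sqrt\eta$ throughout $B$. Accuracy $2^{-p}$ is reached with $\log(1/\eta)$ polynomial in $s+p$.
\end{proof}

\section{Recurrence coefficients, quadrature and connection coefficients}\label{sec:output}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:reduction} we work with models. Rescaling $w$ by $e^{-\ell_S}$ changes the outputs by explicit factors, so we keep the normalization of Section~\ref{sec:RH}.

\emph{Part 1.} Write $T=I+T^{(1)}/z+\cdots$ and $\pi_n=z^n+c_nz^{n-1}+\cdots$. The matrix $T^{(1)}$ is computable by a contour integral in $B_\infty$. Expanding at infinity gives:
\[
T^{(1)}_{11}=c_n+\int x\dd\sigma,\qquad T^{(1)}_{12}=-\frac{\gamma_n}{2\pi i},\qquad T^{(1)}_{21}=-\frac{2\pi i}{\gamma_{n-1}} .
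\]
By Proposition~\ref{prop:apriori}, this yields $\gamma_n$ and $\gamma_{n-1}$ to any relative accuracy. The leading coefficient of $q_n$ is $\gamma_n^{-1/2}$. Running the algorithm for both $n$ and $n+1$ gives the required entries, because $X_Q$ is symmetric and:
\[
(X_Q)_{n-1,n}=\sqrt{\gamma_n/\gamma_{n-1}},\qquad (X_Q)_{n,n}=c_n-c_{n+1}.
\]

\emph{Part 2.} By \eqref{eq:lipschitz} we may replace $x$ by $z=x+it$, where $t$ is a small multiple of $\epsilon/\lambda$. The Christoffel--Darboux formula reads:
\begin{equation}\label{eq:CD}
K_n(z)=\frac{|\pi_n(z)|^2}{\gamma_n}+\frac{\im\big(\pi_n(z)\overline{\pi_{n-1}(z)}\big)}{\gamma_{n-1}\im z}.
\end{equation}
The first column of $T$ gives $\pi_ne^{-g}$ and $\pi_{n-1}e^{-g}$. Hence $q_ne^{-g}$ and $K_ne^{-2u}$ are computable. Since $g$ is computable and $K_ne^{-2u}\gtrsim1$, we obtain both quantities to the stated accuracy.

\emph{Part 3.} Since $\gamma_n\le\gamma_{n-1}$, formula \eqref{eq:CD} gives $K_{n-1}\le|q_n||q_{n-1}|/|\im z|$. Using $|q_{n-1}|^2\le K_{n-1}$, we deduce $K_n\le(1+|\im z|^{-2})|q_n|^2$. Proposition~\ref{prop:apriori} now yields:
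\[
\min\{1,y\}\lesssim|T_{11}(x+iy)|\lesssim1,\qquad y>0 .
\]
Apply the gradient estimate for the harmonic function $\log|T_{11}|$ on the disc of radius $y/2$ about $x+iy$. It shows that $y\,|T_{11}'/T_{11}|$ is bounded by a polynomial in $s+\log^+(1/y)$.

Let $x_1<\dots<x_n$ be the nodes, which lie in $\bbI$. For $x\in\bbI$, with arguments taken in $(0,\pi)$, put:
\[
\Theta(x,y)=\sum_{l=1}^n\arg(x+iy-x_l).
\]
Then $\Theta-\im g$ is a continuous argument of $T_{11}$. At $y=n$ we have $|\Theta-n\pi/2|\le1$, which identifies the branch. By the derivative bound, we can follow this branch down to $y=\epsilon/(4n)$ with polynomially many geometrically spaced evaluations. At that height:
\[
\#\{l:x_l>x+\epsilon\}-\tfrac18\le\Theta/\pi\le\#\{l:x_l\ge x-\epsilon\}+\tfrac18 .
\]
Compute $\Theta/\pi$ to within $\frac18$. If the result exceeds $n-j+\frac12$, then $x_j\ge x-\epsilon$. Otherwise $x_j\le x+\epsilon$. Bisection therefore locates $x_j$ to within $2\epsilon$, and so to any accuracy. The quadrature weight $1/K_n(x_j)$ follows from part~2 and \eqref{eq:lipschitz}.

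\emph{Part 4.} The real sides of the boxes above the axis cover $\bbI$. On such a side, the formulas in Proposition~\ref{prop:local} give, for $l=1,2$:
\[
Y_{l1}=\begin{cases}(M_B)_{l1}\,e^{\hat g}&\text{in Cases 1 and 3},\\ (M_B)_{l1}\,e^{u(c)}&\text{in Case 2},\\ (M_B)_{l1}\,e^{g_+}+(M_B)_{l2}\,e^{V-g_+}&\text{in Case 4}.\end{cases}
\]
Every amplitude and exponent here is computable on the side, and is holomorphic and moderate on $|\zeta_B|<1$. In Case~4, $g_+$ continues below the axis as $V-g$. In Cases 2--4, $V$ is also holomorphic and moderate on this disc. On the side, each exponent has real part at most $u+1$.

Apply this to $p_n$, with potential $u_P$, and to $q_k$, with potential $u_Q$. For $k=0$, use degree $1$ and $l=2$. Taking a common refinement of the two subdivisions, we write:
\[
R_{k,n}=\int_\Sigma p_nq_ke^{-V}\dd x
\]
as a sum of polynomially many integrals $\int_Ife^\psi\dd x$ of the kind treated in Lemma~\ref{lem:osc}.

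It remains to bound $e^{\re\psi}$. Let $K_n^P=\sum_{l\le n}p_l^2$. By \eqref{eq:EL} and Proposition~\ref{prop:apriori}, on $\Sigma$:
\[
e^{\re\psi}\lesssim e^{u_P+u_Q}w\lesssim e^{u_P}w^{1/2}\lesssim(K_n^Pw)^{1/2}.
\]
By \eqref{eq:lipschitz}, $K_n^Pw$ varies by a bounded factor on subintervals of $\Sigma$ of some length $\gtrsim1$. Hence:
\[
\sup_\Sigma K_n^Pw\lesssim\int K_n^Pw\dd x=\|R_n\|_F^2\le(n+1)\|R_n\|_2^2 .
\]
So $e^{\re\psi}\lesssim\|R_n\|_2$, and Lemma~\ref{lem:osc} gives $R_{k,n}$ to the stated accuracy.
\end{proof}

\section{Conclusions \& open directions}

For a tame weight, an individual recurrence coefficient, Gauss node or connection coefficient can be computed in time polynomial in the number of digits of its index and of the answer. For connection coefficients the accuracy is relative to $\|R_n\|_2$, so it is absolute when the ratio of $w$ to the weight of $\mathbf P$ is bounded. No Gram matrix is formed, and its conditioning plays no role.

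Three questions remain. First, our bounds are wasteful, and it is not known whether an adaptive version of \eqref{eq:LS} can compete with the specialized solvers of \cite{TTO,BT}. Second, the Hankel determinant $\gamma_0\gamma_1\cdots\gamma_{n-1}$ is not covered: we compute each factor quickly, but not the product. Third, fast access to the entries of $R$ may help to build the hierarchical factors of \cite{GRS} directly. That would require rank bounds, which we have not addressed.

\begin{thebibliography}{99}\small
\bibitem{BT} C. Ballew and T. Trogdon, \emph{A Riemann--Hilbert approach to computing the inverse spectral map for measures supported on disjoint intervals}, arXiv:2302.12930.
\bibitem{Bogaert} I. Bogaert, \emph{Iteration-free computation of Gauss--Legendre quadrature nodes and weights}, SIAM J. Sci. Comput., 36 (2014).
\bibitem{CD} T. O. Conway and P. Deift, \emph{Asymptotics of polynomials orthogonal with respect to a logarithmic weight}, SIGMA, 14 (2018).
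\bibitem{DHI} A. Dea\~no, D. Huybrechs and A. Iserles, \emph{Computing Highly Oscillatory Integrals}, SIAM, 2017.
\bibitem{Deift} P. Deift, \emph{Orthogonal Polynomials and Random Matrices: A Riemann--Hilbert Approach}, Courant Lecture Notes 3, 1999.
\bibitem{DKMVZ} P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, \emph{Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory}, Comm. Pure Appl. Math., 52 (1999).
\bibitem{DZ} P. Deift and X. Zhou, \emph{A steepest descent method for oscillatory Riemann--Hilbert problems. Asymptotics for the MKdV equation}, Ann. of Math., 137 (1993).
\bibitem{FIK} A. S. Fokas, A. R. Its and A. V. Kitaev, \emph{The isomonodromy approach to matrix models in 2D quantum gravity}, Comm. Math. Phys., 147 (1992).
\bibitem{Gautschi} W. Gautschi, \emph{On the construction of Gaussian quadrature rules from modified moments}, Math. Comp., 24 (1970).
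\bibitem{Giang} Dang Vu Giang, \emph{Finite Hilbert transforms, logarithmic potentials and singular integral equations}, arXiv:1003.3070.
\bibitem{GH} W. B. Gragg and W. J. Harrod, \emph{The numerically stable reconstruction of Jacobi matrices from spectral data}, Numer. Math., 44 (1984).
\bibitem{GRS} K. Gumerov, S. Rigg and R. M. Slevinsky, \emph{Fast measure modification of orthogonal polynomials via matrices with displacement structure}, arXiv:2412.17663.
\bibitem{GOS} T. S. Gutleb, S. Olver and R. M. Slevinsky, \emph{Polynomial and rational measure modifications of orthogonal polynomials via infinite-dimensional banded matrix factorizations}, arXiv:2302.08448.
\bibitem{HT} N. Hale and A. Townsend, \emph{Fast and accurate computation of Gauss--Legendre and Gauss--Jacobi quadrature nodes and weights}, SIAM J. Sci. Comput., 35 (2013).
\bibitem{KD} A. B. J. Kuijlaars and P. D. Dragnev, \emph{Equilibrium problems associated with fast decreasing polynomials}, Proc. Amer. Math. Soc., 127 (1999).
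\bibitem{OT} S. Olver and T. Trogdon, \emph{Numerical solution of Riemann--Hilbert problems: random matrix theory and orthogonal polynomials}, arXiv:1210.2199.
\bibitem{Pan} V. Y. Pan, \emph{Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding}, J. Symbolic Comput., 33 (2002).
\bibitem{Piorkowski} M. Piorkowski, \emph{Riemann--Hilbert theory without local parametrix problems: applications to orthogonal polynomials}, arXiv:1910.00564.
\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\bibitem{Shepard} D. Shepard, \emph{A two-dimensional interpolation function for irregularly-spaced data}, Proc. 23rd ACM National Conference, 1968.
\bibitem{Totik} V. Totik, \emph{Weighted Approximation with Varying Weight}, Lecture Notes in Math. 1569, Springer, 1994.
\bibitem{TTO} A. Townsend, T. Trogdon and S. Olver, \emph{Fast computation of Gauss quadrature nodes and weights on the whole real line}, arXiv:1410.5286.
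\bibitem{Trefethen} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
\bibitem{TO} T. Trogdon and S. Olver, \emph{A Riemann--Hilbert approach to Jacobi operators and Gaussian quadrature}, arXiv:1311.5838.
\end{thebibliography}

\appendix
\section{Oscillatory integrals}

The following is a quantitative form of the usual method of integration by parts \cite{DHI}. It allows any configuration of stationary points.

\begin{lemma}\label{lem:osc}
Let $I\subset\bbI$ be an interval whose endpoints are dyadic numbers of polynomial length. Let $f$ and $\psi$ be computable on $I$, and holomorphic and moderate within distance $|I|/4$ of $I$. Then $\int_Ife^\psi\dd x$ can be found to error $2^{-p}\max_Ie^{\re\psi}$ in time polynomial in $s+p$.
\end{lemma}
\begin{proof}
Rescale $I$ to $[-1,1]$. Within the allowed error, replace $f$ and $\psi$ by polynomials with rational real and imaginary parts. Their degrees are at most some polynomially bounded $N$. Enlarge $N$ so that $2^{-N}\max\{1,\sup_I|f|\}$ is a small multiple of $2^{-p}$. We may assume that $\psi$ is not constant.

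Approximate the zeros of $\psi'$, and discard from $I$ neighbourhoods of their real parts of total length $2^{-N}$. Geometric subdivision splits the rest into polynomially many intervals $[c-r,c+r]$ such that $r\le N^{-2}$ and $\psi'$ has no zero within $20Nr$ of $c$. On the disc $|z-c|\le2r$ we then have $|\psi'(z)/\psi'(c)-1|\le\frac12$. Bernstein's growth bound gives $|f|\le C\sup_I|f|$ on the same disc.

If $r|\psi'(c)|\le4N$, then $fe^{\psi-\psi(c)}$ is bounded by $e^{\mathcal O(N)}$ on the disc. Interpolation of degree $\mathcal O(N)$ then integrates it to the required accuracy.

Otherwise, put $f_0=f$ and $f_{j+1}=-(f_j/\psi')'$. Then:
\[
\int_{c-r}^{c+r}fe^\psi\dd x=\sum_{j=0}^{N-1}\Big[\frac{f_je^\psi}{\psi'}\Big]_{c-r}^{c+r}+\int_{c-r}^{c+r}f_Ne^\psi\dd x .
\]
Apply Cauchy's estimate on discs whose radii shrink by $r/N$ at each step. Each step multiplies the bound on $f_j$ by at most $2N/(r|\psi'(c)|)\le\frac12$, so the last integral is within the allowed error. Each $f_j$ is a rational function of polynomial size with denominator $(\psi')^{2j}$. The boundary terms can therefore be evaluated in polynomial time.
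\end{proof}

\end{document}
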